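# A Sharp Memory Threshold for Identifying Simultaneous Actuator and Sensor Faults in Generic Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fault detection and identification (FDI) for a smooth control-affine plant with $n$ states and $m\le n-2$ inputs when all actuators and all sensors may be faulty at once. A fault is an unknown function of the state, the input, and finitely many hidden states of its own, and is smooth in the states. No sparsity or parametric form is assumed. We consider almost every polynomial perturbation of the plant of sufficiently high degree. If the faulty system is minimal and its actuators retain $m$ independent directions, we prove that the noise-free input-output map determines the state, the sensor fault, and the effect of the actuator fault, among all faults with at most $n-m-2$ hidden states. The bound is exact: a fault with $n-m-1$ hidden states can locally imitate the healthy plant. Versions with other thresholds cover fixed input fields, mechanical plants, and stuck or lagging actuators, provided that the input still affects the plant. For memoryless faults with linearly independent features, the hypotheses of the main result also give positive principal angles between fault channels and local convergence of batch mirror descent.

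## 1. Introduction

An autonomous system that behaves abnormally must decide whether its actuators, its sensors, or both are responsible. The decision is hardest when no component can be trusted, because a sensor fault may conceal exactly the motion caused by an actuator fault. The only remaining reference is then the physical model of the plant.

Earlier work falls into three groups. The first treats faults as arbitrary signals. It includes geometric residual generation (De Persis and Isidori, 2001), unknown-input observability (Martinelli, 2022), and secure estimation (Pasqualetti et al., 2013; Fawzi et al., 2014). These methods need uncorrupted measurements. For example, arbitrary errors at unknown sensor locations can be corrected only if fewer than half of the sensors are affected.

The second group treats faults as unknown functions. Taheri et al. (2026) place two neural networks in an observer, one for all actuators and one for all sensors, and adapt their last layers by mirror descent. They test isolability through principal angles between instantaneous fault signatures. That test freezes the fault values and leaves out the unknown state, so it does not decide whether the data determine the two learned functions. For given models, identifiability has been studied through state transformations (Vajda et al., 1989) and, when the observation map is unknown, through input-output equations (Loman et al., 2026).

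The third group constructs undetectable attacks. A covert attacker can run a copy of the plant (Smith, 2015). If the plant has suitable symmetries, the attacker needs no internal state at all (Ueda and Blevins, 2024; Kwon et al., 2024). Nonlinearity is known to restrict such symmetries (Respondek and Tall, 2002). However, a fault with memory need not come from a symmetry. It defines a relation between two copies of the plant, as in bisimulation theory (Tabuada and Pappas, 2004).

This paper determines how much memory a fault needs in order to mislead an observer of a generic plant. Here, generic means almost every polynomial perturbation of sufficiently high degree, and the data are the exact responses to all piecewise constant inputs. Our contributions are as follows.

1. We prove that a minimal faulty system whose actuators retain $m$ independent directions is identifiable among all faults with at most $n-m-2$ hidden states. No healthy sensor is required. Theorem 1 also treats nonminimal systems, restricted classes of plants, and actuators that lose directions, with thresholds adjusted accordingly.
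2. We construct a locally undetectable fault with $n-m-1$ hidden states, so the main threshold is exact for all $n\ge m+2$ (Theorem 2).
3. For minimal memoryless last-layer models with independent features and $m$ effective input directions, we obtain positive principal angles from finitely many experiments. Local exponential convergence of batch mirror descent follows (Theorem 3).

The underlying geometric result is that two distinct copies of a generic plant, one of them freely driven, share at most $m+1$ dimensions. An analogous independence phenomenon is known for generic planar algebraic vector fields without inputs (Jaoui, 2021).

## 2. Problem Formulation

### 2.1 Notation and Preliminaries

Smooth means $C^\infty$. We write $D\varphi$ for a Jacobian and $X\varphi$ for the derivative along a vector field $X$. To *shrink* a manifold is to replace it by a nonempty open subset. Any finite collection of smooth matrices has constant ranks after shrinking.

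We use three standard facts, in which $\mathbb F$ is a field of characteristic zero.

**(F1)** The ring of linear differential operators with coefficients in $\mathbb F[[s_1,\dots,s_j]]$ is left Noetherian (Björk, 1979).

**(F2)** If a family of elements of $\mathbb F$ is algebraically independent over a subfield, there is a derivation of $\mathbb F$ that vanishes on the subfield and takes arbitrarily prescribed values on the family.

**(F3)** If a one-form satisfies $\theta\ne0$ and $\ker\theta\cap\ker d\theta=0$ at a point, then in suitable coordinates centered there it equals $\theta_0$ in odd dimension and $e^s\theta_0$ in even dimension, where
$$\theta_0=dz+\tfrac12\sum_j(P_j\,dQ_j-Q_j\,dP_j).$$
This is the Pfaff–Darboux theorem (Bryant et al., 1991).

### 2.2 System Model

Let $M\subset\mathbb R^n$ be open and let $1\le m\le n-2$. The *plant* consists of known smooth vector fields $f=g_0$ and $g=[g_1\cdots g_m]$. The nominal output map $h:M\to\mathbb R^p$ is smooth. Inputs are right-continuous and piecewise constant, with values in a set $\mathcal U$ that affinely spans $\mathbb R^m$.

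A *fault model with $k$ hidden states* is a system
$$
\begin{aligned}
\dot x&=f(x)+g(x)\big(u+f_{\rm a}(z,u)\big),\qquad \dot\zeta=\chi(z,u),\\
y&=h(x)+f_{\rm s}(z,u),
\end{aligned}\tag{1}
$$
together with an initial value of $z=(x,\zeta)$. The state $z$ ranges over an open subset of $M\times\mathbb R^k$. The initial value and the maps $f_{\rm a},f_{\rm s},\chi$ are unknown, and the maps are smooth in $z$ for each $u$.

Loss of effectiveness, stuck actuators, and nonlinear miscalibration need no hidden state. Each first-order lag needs one. Explicit smooth time dependence needs one clock state. The *healthy model* has $k=0$, $f_{\rm a}=0$, and $f_{\rm s}=0$.

Let $Y_u$ be the vector field of (1). The *observables* are the components of the functions $Y_{u_1}\cdots Y_{u_j}y(\cdot,u_0)$. Their values are derivatives of the output with respect to switching times.

**Definition 1 (Equivalence and Order).** Two fault models are *equivalent* on $[0,T)$ if every input gives them the same output on that interval, as long as both solutions exist. The *order* $\varrho(z)$ of a model is the rank of the pairing $(Y,\varphi)\mapsto Y\varphi(z)$ between the Lie algebra generated by the $Y_u$ and the span of the observables. The model is *minimal* at $z$ if $\varrho(z)=n+k$.

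The order is the Lie rank of Fliess (1983). It is determined by the input-output map from $z$ and is lower semicontinuous. Minimality means that the usual accessibility and observability rank conditions both hold.

**Definition 2 (Authority).** A model has *full authority* at $z$ if the vectors $u+f_{\rm a}(z,u)$, $u\in\mathcal U$, affinely span $\mathbb R^m$. It is *responsive* at $z$ if $Yx(z)\neq0$ for some $Y$ in the Lie ideal generated by the differences $Y_u-Y_{\bar u}$.

Both conditions are open. Responsiveness only asks that the input have some effect on the plant.

To define genericity, fix any smooth reference plant and declare some entries of $[f\ g]$ to be *free*. Add to each free entry a polynomial of degree at most $d$. *Almost every plant* refers to Lebesgue measure on the coefficients, following Sauer et al. (1991). We consider four cases, each with a threshold $\kappa\ge m+2$.

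| Case | Plant class | Authority condition | $\kappa$ |
|---|---|---|---|
| (a) | $f$ and $g$ free | full authority | $m+2$ |
| (b) | $f$ free, $g$ fixed of rank $m$ | full authority | $2m+1$ |
| (c) | $f$ free, $g$ fixed of rank $m$ | responsive | $2m^2-m+2$ |
| (d) | $\ddot q=\alpha(q,\dot q)+\beta(q,\dot q)u$, with $x=(q,\dot q)$, $\alpha$ free, $\beta$ fixed of rank $m$ | full authority | $4m+1$ |

### 2.3 Problem Statement

We ask three questions. When must equivalent fault models have the same plant state and the same fault signals? How many hidden states does it take for this conclusion to fail? What does identifiability imply for learning the last layers of two fault networks?

## 3. Couplings and Fault Isolability

### 3.1 Couplings and Obstructions

Two different explanations of the same data give two related copies of the plant. The following definition records this relation.

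**Definition 3 (Coupling).** A *coupling* consists of a manifold $S$, a smooth map $\gamma=(x,x'):S\to M\times M$ with $x\ne x'$ everywhere, and vector fields $Y_u$ on $S$ such that
$$Y_ux=f(x)+g(x)v_u,\qquad Y_ux'=f(x')+g(x')v'_u$$
for smooth functions $v_u,v'_u$. Its *shared dimension* is
$$\iota=\dim(\operatorname{span}dx\cap\operatorname{span}dx')=\operatorname{rank}Dx+\operatorname{rank}Dx'-\operatorname{rank}D\gamma .$$
The authority conditions are those of Definition 2, with $v_u$ in place of $u+f_{\rm a}$.

Put $F=(f(x),f(x'))$ and $G=\operatorname{diag}(g(x),g(x'))$, and let $G_j$ denote the columns of $G$. A vector field $X_i$ on $S$ is *admissible* if
$$X_i\gamma=\tau_iF(\gamma)+G(\gamma)w_i \tag{2}$$
for a constant $\tau_i\in\{0,1\}$ and a smooth function $w_i=(v_i,v_i')$. For such a field, set
$$A_i=\tau_iDF(\gamma)+\sum_j w_{ij}DG_j(\gamma).$$
If $\Lambda$ has $2n$ columns, $\Lambda_x$ denotes its first $n$ columns.

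**Definition 4 (Obstruction).** Let $\dim S\le2n$, let $\gamma:S\to M\times M$ be smooth, and suppose $x(o)\ne x'(o)$. An *obstruction* at $o\in S$ consists of the following data.

1. Admissible fields $X_0,\dots,X_e$ near $o$, with $e\le m$.
2. Smooth matrices $\Lambda,\Theta,C_i,B_i$, where $\Lambda$ has $c\le2n$ rows and $\Theta$ has $a\le2n$ rows, such that
$$\Lambda D\gamma=0,\qquad \Lambda G=0,\qquad X_i\Lambda+\Lambda A_i=C_i\Lambda+B_i\Theta. \tag{3}$$
3. A linear form $\lambda$ on $\mathbb R^n$ and a constant $n\times(m+1)$ matrix $E$, supported on the free entries, such that the linear map
$$(\nu,\omega,t)\in\mathbb R^c\times\mathbb R^a\times\mathbb R\ \longmapsto\ (\xi_i\nu-B_i\omega-t\rho_i)_{i=0}^e \tag{4}$$
is injective at $o$. Here $\xi_i=\lambda(X_ix)$ and $\rho_i=\Lambda_xE\binom{\tau_i}{v_i}$.

We first show that generic plants have no obstructions. We then show that a large shared dimension produces one.

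### 3.2 Generic Plants Have No Obstructions

The identities (2) and (3) are polynomial identities among Taylor coefficients. They involve $\gamma-\gamma(o)$ and the two Taylor series of $[f\ g]$, at $x(o)$ and at $x'(o)$. Injectivity of (4) is the nonvanishing of a minor. Hence a *formal obstruction* makes sense over any field $\mathbb F$ of characteristic zero. Derivations of $\mathbb F$ act on its series coefficient by coefficient.

**Lemma 1.** *Fix a formal obstruction over $\mathbb F$. For all sufficiently large $N$, no derivation of $\mathbb F$ sends the first Taylor series of $[f\ g]$ to $\lambda(\cdot)^NE$ and the second to zero.*

**Proof.** Suppose that $\delta$ is such a derivation. Put
$$\eta=\delta(\gamma-\gamma(o)),\qquad \ell=\lambda(x-x(o)).$$
The derivation commutes with formal partial derivatives and obeys the chain rule. Applying it to (2) gives
$$X_i\eta+D\gamma\,\delta X_i=A_i\eta+G\,\delta w_i+\ell^N\Big(E\tbinom{\tau_i}{v_i},\,0\Big).$$
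Multiply by $\Lambda$ and use (3). The series $\nu=\Lambda\eta$ and $\omega=\Theta\eta$ satisfy
$$X_i\nu=C_i\nu+B_i\omega+\ell^N\rho_i. \tag{5}$$

Injectivity of (4) forces $c\ge1$ and forces some $\xi_i=X_i\ell$ to be nonzero at $o$. We may therefore use formal coordinates $(\ell,s)$. Write $X_i=\xi_i\partial_\ell+\bar X_i$, where $\bar X_i$ differentiates only in $s$. Then (5) becomes
$$\xi_i\partial_\ell\nu-B_i\omega-\ell^N\rho_i=(C_i-\bar X_i)\nu .$$
The matrix of (4) has a left inverse over the power series ring. Applying it yields
$$\partial_\ell\nu=T_1\nu,\qquad \ell^N=T_2\nu. \tag{6}$$
The operators $T_1,T_2$ differentiate only in $s$, and they depend on neither $N$ nor $\delta$.

Let $\mathcal D$ be the ring of differential operators over $\mathbb F[[s]]$, and write $\nu=\sum_j\ell^j\nu_j(s)$. The first equation in (6) recursively expresses each $\nu_j$ as a matrix over $\mathcal D$ applied to $\nu_0$. Consequently,
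$$T_2\nu=\sum_j\ell^jL_j\nu_0$$
for rows $L_j\in\mathcal D^{1\times c}$ that depend only on the obstruction. The second equation in (6) gives $L_j\nu_0=0$ for $j<N$ and $L_N\nu_0=1$.

By (F1), $L_N$ is a left $\mathcal D$-linear combination of $L_0,\dots,L_{N-1}$ for all large $N$. For such $N$ we obtain $L_N\nu_0=0$, a contradiction. ∎

**Lemma 2.** *There is $d_0=d_0(n,m)\ge n$ such that, for every $d\ge d_0$, almost every plant in each of the four cases has no obstruction.*

**Proof.** Fix the set of free entries. For $x\ne x'$, let $\Bbbk$ be the field generated over $\mathbb Q$ by all Taylor coefficients of the fixed entries at these two points. Let $J_N$ be the list of Taylor coefficients of the free entries, of order at most $N$, at both points. Define
$$\Delta_N(x,x')=|J_N|-\operatorname{trdeg}_{\Bbbk}\Bbbk(J_N),$$
where $|J_N|$ is the length of the list. This number is nondecreasing in $N$.

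*Step 1. There is $N_*(n,m)$ such that every obstruction has $\Delta_{N_*}(x(o),x'(o))>2n$.*

Otherwise, for every $N$ choose a plant and an obstruction with $\Delta_N\le2n$. Fix a nonprincipal ultrafilter on these indices, and let $\mathbb F$ be the corresponding ultrapower of $\mathbb R$. All sizes in Definition 4 are bounded, so they are constant on a set in the ultrafilter. The sequences of Taylor coefficients thus define a formal obstruction over $\mathbb F$.

This formal obstruction has $\Delta_j\le2n$ for every $j$. Indeed, on a set in the ultrafilter, one fixed sublist of $J_j$ that omits at most $2n$ entries is algebraically independent over the respective fields $\Bbbk$. Suppose this sublist satisfied a nontrivial relation in $\mathbb F$. After clearing denominators, its coefficients would be integer polynomials in finitely many fixed Taylor coefficients. The relation would then hold, and be nontrivial, on a set in the ultrafilter. This is impossible.

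Thus $\Delta_j$ is constant for all $j\ge j_1$, for some $j_1$. It follows that the free coefficients of order greater than $j_1$ are algebraically independent over $\Bbbk(J_{j_1})$. By (F2), the derivation described in Lemma 1 exists for every $N>j_1$. This contradicts that lemma.

*Step 2. If $d\ge2N_*+1$, almost every plant has $\Delta_{N_*}\le2n$ at every pair of distinct points.*

Suppose $\Delta_{N_*}(x,x')>2n$. Choose a transcendence basis from $J_{N_*}$ and $2n+1$ other entries $t_1,\dots,t_{2n+1}$. Their minimal polynomials give equations
$$p_i=0,\qquad \partial p_i/\partial t_i\ne0,\qquad i=1,\dots,2n+1. \tag{7}$$
Each $p_i$ is an integer polynomial in $t_i$, the basis entries, and finitely many fixed Taylor coefficients. There are countably many systems of this form.

By Hermite interpolation, the affine map from the perturbation coefficients to $J_{N_*}$ is onto for each $x\ne x'$. Hence (7) defines a submanifold of codimension $2n+1$ in the space of pairs $(x,x')$ and perturbation coefficients. Its projection to the coefficient space has measure zero. A countable union completes Step 2.

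The two steps prove the lemma with $d_0=\max(n,2N_*+1)$, where $N_*$ is maximized over the four cases. ∎

From now on, $d\ge d_0$.

### 3.3 The Shared Dimension of a Coupling

**Proposition 1.** *In each case (a)–(d), almost every plant has no coupling that satisfies the authority condition and $\iota\ge\kappa$ at every point.*

**Proof.** By Lemma 2, it suffices to construct an obstruction from such a coupling. We shrink $S$ whenever constant ranks are needed.

*Step 1. Removing degenerate states.* Let
$$\Sigma=\{x:\operatorname{rank}[f\ g](x)\le m\}.$$
For almost every plant, this closed set is a finite union of submanifolds of dimension at most $m$. This follows from transversality with respect to the constant terms of the perturbation. In (a), the deficient rank strata have codimension at least $n-m$. In (b) and (c), $\Sigma$ is the zero set of $f$ modulo $\operatorname{Im}g$. In (d), it is the zero set of $\alpha$ modulo $\operatorname{Im}\beta$ within $\{\dot q=0\}$.

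Both $Dx$ and $Dx'$ have rank at least $\iota>m$. After shrinking, both $x$ and $x'$ therefore avoid $\Sigma$.

*Step 2. Choosing the fields.* Put
$$\mathcal W=\operatorname{Im}D\gamma+\operatorname{Im}G,\qquad b=\dim(\mathcal W/\operatorname{Im}D\gamma).$$

Under full authority, smooth combinations of the $Y_u$ give admissible fields $X_0,\dots,X_m$ with $X_ix=g_i(x)$. Their vectors $(\tau_i,v_i)$ form the standard basis of $\mathbb R^{m+1}$. The vectors $X_1\gamma,\dots,X_m\gamma$ are independent and lie in $\operatorname{Im}G$, so $b\le m$. In these cases set $e=m$.

In case (c), we have $\operatorname{Im}D\gamma\cap\operatorname{Im}G\ne0$. Otherwise, the local image manifold of $\gamma$ would have only one tangent vector in $F+\operatorname{Im}G$ at each point. All $Y_u$ would project to the same vector field. The ideal generated by their differences would then annihilate $\gamma$, contrary to responsiveness.

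Thus $b\le2m-1$, and there is an admissible $X_1$ with $\tau_1=0$ and $X_1\gamma\ne0$. Responsiveness is not needed again, so we may exchange $x$ and $x'$ to arrange $X_1x\ne0$. Take $X_0$ to be any $Y_u$, and set $e=1$.

In every case, $X_0x,\dots,X_ex$ are independent. Restrict to a submanifold complementary to the fibers of $\gamma$, and project the $X_i$ onto it along those fibers. This preserves (2) and $\operatorname{Im}D\gamma$, and gives $\dim S\le2n$.

*Step 3. Choosing the matrices.* Let $\Lambda$ be surjective with kernel $\mathcal W$, and put $R_i=X_i\Lambda+\Lambda A_i$. Differentiate (2) along any vector field $Y$ and multiply by $\Lambda$. Since $\Lambda$ annihilates $[Y,X_i]\gamma$ and $G$, we get
$$\Lambda X_i(Y\gamma)=\Lambda A_iY\gamma.$$
Differentiating $\Lambda Y\gamma=0$ along $X_i$ now shows that
$$R_iD\gamma=0. \tag{8}$$

Let $a$ be the rank of the stacked matrix $(R_i)_i$ on $\ker\Lambda$. By (8), $a\le b$. A rank factorization gives (3), with the stacked matrix $B=(B_i)_i$ injective.

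Let $r=\operatorname{rank}\Lambda_x$. Modulo $\operatorname{Im}D\gamma$, the space $\mathbb R^n\times0$ has dimension
$$n-\operatorname{rank}D\gamma+\operatorname{rank}Dx'\ge\iota.$$
Therefore
$$r\ge\iota-b. \tag{9}$$

Call $\xi\in\mathbb R^{e+1}$ *good* at a point if it is not a multiple of $(1,0,\dots,0)$ and
$$(\xi\otimes\mathbb R^c)\cap\operatorname{Im}B=0.$$
Every $\xi$ arises from some $\lambda$, because the $X_ix$ are independent. As $E$ varies, the vectors $\rho=(\rho_i)_i$ fill a linear space. For good $\xi$, its dimension modulo $\xi\otimes\mathbb R^c$ is
$$mr\ \text{ in (a)},\qquad r\ \text{ in (b), (c)},\qquad r_2:=\operatorname{rank}\Lambda_{\dot q}\ \text{ in (d)}, \tag{10}$$
where $\Lambda_x=[\Lambda_q\ \Lambda_{\dot q}]$ in (d). If a good $\xi$ exists and (10) exceeds $a$, some $E$ makes (4) injective, and we have an obstruction.

*Step 4. Cases (a), (b), and (d).* Choose a basis of $\mathbb R^{m+1}$ containing no multiple of $(1,0,\dots,0)$. The $m+1$ corresponding subspaces $\xi\otimes\mathbb R^c$ form a direct sum. Since $\dim\operatorname{Im}B=a\le m$, at least one basis vector is good.

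In (a), inequality (9) gives $r\ge2$, so $mr>a$. In (b), it gives $r\ge m+1>a$.

In (d), it gives $r\ge3m+1$. Choose a smooth matrix $\Pi$ with kernel $\operatorname{Im}\Lambda_{\dot q}$. By (8), the matrix
$$X_0(\Pi\Lambda)+\Pi\Lambda A_0=(X_0\Pi)\Lambda+\Pi R_0$$
annihilates $\operatorname{Im}D\gamma$. Since $f=(\dot q,\alpha)$, its $\dot q$-block is $\Pi\Lambda_q$, which has rank $r-r_2$. Thus the $\dot q$-directions span at least $r-r_2$ dimensions modulo $\operatorname{Im}D\gamma$. They span at most $r_2+b$ dimensions. Hence $2r_2\ge r-b\ge2m+1$, and $r_2>a$.

*Step 5. Case (c).* Since $a\le b\le2m-1$, inequality (9) gives
$$r\ge2+\tfrac12a(a-1). \tag{11}$$
Now allow any surjective $\Lambda$ that annihilates $\mathcal W$ on an open set. Define $R_i,a,r,B$ as above, with constant ranks. Among the choices satisfying (11), take one with the least $a$.

Inequality (11) implies $r>a$, so it suffices to find a good $\xi$. If $B_0-tB_1$ is injective for some real $t$ at some point, then $\xi=(t,1)$ is good.

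Suppose this never happens. At each point, $B_0-tB_1$ then has a polynomial kernel vector $\sum_jt^j\omega_j$ with $\omega_0\ne0$. Its coefficients span a space $\Omega$ with $B_1\Omega\subset B_0\Omega$, and $B_0\omega_0=0$.

Let $\Omega_*$ be the largest subspace satisfying this inclusion. It is obtained from $\mathbb R^a$ by finitely many steps of the recursion $\Omega\mapsto B_1^{-1}B_0\Omega$ (Wong, 1974), so it is smooth after shrinking. Since $\omega_0\in\Omega_*$, the space $V=B_0\Omega_*$ satisfies
$$\dim V<\dim\Omega_*\le a.$$

Replace $\Lambda$ by $\Pi\Lambda$, where $\Pi$ is surjective with kernel $V$. On the old kernel, the new $R_i$ equal $\Pi B_i\Theta$, and their stacked rank is at most $a-\dim\Omega_*$. The kernel grows by $\dim V$ dimensions. The new ranks therefore satisfy
$$\tilde a\le a-1,\qquad \tilde r\ge r-(a-1)\ge2+\tfrac12(a-1)(a-2).$$
They satisfy (11), which contradicts the choice of $a$. ∎

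### 3.4 Isolability of Actuator and Sensor Faults

We can now prove the main result.

**Theorem 1 (Isolability).** *Let $d\ge d_0(n,m)$. In each case (a)–(d), almost every plant has the following property, simultaneously for all output maps and all fault models.*

*Let two fault models with $k$ and $k'$ hidden states be equivalent on $[0,T)$. Let $z=(x,\zeta)$ and $z'=(x',\zeta')$ be their states at a time in $[0,T)$ under a common input. Suppose that the first model satisfies the authority condition at $z$ and that*
$$\varrho(z)\ge k+k'+\kappa. \tag{12}$$
*Then, for every $u\in\mathcal U$,*
$$x=x',\qquad g(x)f_{\rm a}(z,u)=g(x)f'_{\rm a}(z',u),\qquad f_{\rm s}(z,u)=f'_{\rm s}(z',u).$$
*If the first model is minimal at $z$, condition (12) reads $k'\le n-\kappa$. In case (a), this is $k'\le n-m-2$.*

**Proof.** Put $\varrho=\varrho(z)$. Choose $\varrho$ observables and $\varrho$ Lie elements whose pairing is nonsingular at $z$. Let $\mathcal N$ be a neighborhood of $(z,z')$ on which this pairing stays nonsingular and the authority condition holds.

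We use the construction of Krener (1974). Consider the nonempty submanifolds of $\mathcal N$ all of whose points are reachable by the two models, under common inputs, within some time $T_1<T$. The single point $(z,z')$ is one of them. Let $S$ have maximal dimension. Every product field $(Y_u,Y'_u)$ is tangent to $S$, since otherwise its flow would sweep out such a submanifold of larger dimension. All brackets of these fields are tangent as well.

The chosen observables thus have independent differentials on $S$. By equivalence, they agree on $S$ with the corresponding observables of the second model. Their differentials therefore lie in
$$\operatorname{span}(dx,d\zeta)\cap\operatorname{span}(dx',d\zeta').$$
Deleting $d\zeta$ and $d\zeta'$ lowers the dimension of this intersection by at most $k+k'$. Hence $\iota\ge\kappa$ on $S$.

If the open subset $\{x\ne x'\}$ of $S$ were nonempty, it would contradict Proposition 1. So $x=x'$ on $S$. Since $\mathcal N$ can be arbitrarily small, $x=x'$ at the given pair.

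The hypotheses persist when the experiment is continued briefly with any constant input $u$. The two plant states therefore continue to agree. Comparing their velocities and outputs gives the other two identities. ∎

**Remark 1.** Wherever $g$ has rank $m$, the conclusion gives $f_{\rm a}=f'_{\rm a}$. No authority condition is imposed on the second model. Also, (12) does not involve the number of sensors, so one faulty scalar sensor suffices if its response has sufficiently high order.

### 3.5 Non-Isolability of Faults

We next show that the threshold in case (a) cannot be lowered. The hidden state of the undetectable fault is a covector that annihilates the input directions.

**Theorem 2 (Non-Isolability).** *Fix $x_*\in M$ and $h$ with $Dh(x_*)\ne0$, and let $d\ge n$. For almost every plant in case (a), the healthy model is minimal near $x_*$. Moreover, there are distinct states $x_0,x_0'$ arbitrarily close to $x_*$ and a fault model with the following properties:*

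1. *It has $n-m-1$ hidden states, full authority, and initial plant state $x_0'$.*
2. *It is equivalent to the healthy model started at $x_0$.*
3. *Its fault signals do not vanish identically.*

**Proof.** Almost every plant has three properties at $x_*$:

- The healthy model is minimal.
- The vectors $g_0,\dots,g_m$ are independent.
- There is a covector $\mu_*$ with $\mu_*f=1$ and $\mu_*g=0$ for which $(\mu_*[g_i,g_j])$ is invertible. Here the indices run over $0,\dots,m$ if $m$ is odd and over $1,\dots,m$ if $m$ is even.

To see this, take $\mu_*$ to be the first row of the pseudoinverse of $[f\ g](x_*)$. Each property then follows from the nonvanishing of a polynomial in the Taylor coefficients of order at most $n$. None of these polynomials is identically zero. For minimality, use an integrator chain whose first coordinate is a component of $h$. For the last property, the brackets of independent fields can be prescribed at a point by choosing their first derivatives.

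Near $o=(x_*,\mu_*)$, consider
$$\mathcal P=\{(x,\mu)\in T^*M:\ \mu f(x)=1,\ \mu g(x)=0\}.$$
The projection $\pi:\mathcal P\to M$ is a submersion with fibers of dimension $n-m-1$. Let $\theta$ be the restriction of $\mu\,dx$ to $\mathcal P$, and let $V=\ker D\pi$.

A vector in $V$ is a covector $\dot\mu$ that annihilates $f$ and $g$, and $d\theta(\dot\mu,Y)=\dot\mu(D\pi\,Y)$. Hence
$$D\pi\,Y\in f+\operatorname{Im}g\quad\Longleftrightarrow\quad\theta(Y)=1\ \text{ and }\ d\theta(V,Y)=0. \tag{13}$$

The symplectic orthogonal of $T\mathcal P$ in $T(T^*M)$ is spanned by the Hamiltonian fields $H_i$ of the functions $\mu g_i$. Thus $\ker d\theta$ consists of the vectors $\sum_ic_iH_i$ for which $(c_i)$ lies in the kernel of $(\mu[g_i,g_j])_{i,j=0}^m$. On such a vector, $\theta$ equals $c_0$. The third property above gives $\ker\theta\cap\ker d\theta=0$. Also $\theta\neq0$, so (F3) applies at $o$.

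In those coordinates, let $\Psi$ send $(P,Q)$ to $(-Q,P)$ and fix the other coordinates. It fixes $o$ and preserves $\theta$. For $X\in\ker\theta$ at $o$,
$$d\theta(X,D\Psi\,X)=\|dP(X)\|^2+\|dQ(X)\|^2.$$
This vanishes only for $X=0$ or, in even dimension, for multiples of $\partial_s$. We have $\partial_s\notin V$: a lift $Y$ of $f$ satisfies $d\theta(\partial_s,Y)=\theta(Y)=1$, whereas $d\theta(V,Y)=0$. The displayed form is therefore positive definite on $V$.

Put $\pi'=\pi\circ\Psi^{-1}$ and $V'=\ker D\pi'$. We have shown that $d\theta$ pairs $V$ and $V'$ nondegenerately at $o$, and hence near $o$. Since $\Psi$ preserves $\theta$, criterion (13) also holds for $\pi'$ and $V'$.

For each $u$, the lifts of $f+gu$ under $D\pi$ form a coset of $V$ on which $\theta=1$. Exactly one lift $Y_u$ satisfies $d\theta(V',Y_u)=0$. It is smooth and affine in $u$. By (13), writing $x=\pi$ and $x'=\pi'$,
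$$Y_ux=f(x)+g(x)u,\qquad Y_ux'=f(x')+g(x')v'_u.$$
The affine map $u\mapsto v'_u$ is invertible. Indeed, if $v'_u=v'_{\bar u}$, then $Y_u-Y_{\bar u}$ lies in $V'$ and pairs trivially with $V$. It is therefore zero, and $u=\bar u$.

Complete $x'$ to coordinates $(x',\zeta)$ on $\mathcal P$, and define
$$f_{\rm a}=v'_u-u,\qquad \chi=Y_u\zeta,\qquad f_{\rm s}=h\circ\pi-h\circ\pi'.$$
This is a fault model with $n-m-1$ hidden states and full authority. Its output is $h(x)$, where $x$ obeys the healthy equation.

The space $V$ is nonzero and isotropic, so nondegeneracy of the pairing gives $V\ne V'$. Hence $\pi\ne\pi'$ at points arbitrarily close to $o$. Start the model at such a point. Its fault signals cannot vanish for all inputs, because nearby distinct states of a minimal healthy model have different responses. ∎

In Theorem 2, the healthy model has $k=0$ and $\varrho=n=k+k'+m+1$. Thus (12) fails by exactly one. Together, the two theorems show that near $x_*$ the least memory needed to imitate a generic healthy plant from a different state is exactly $n-m-1$.

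For a linear plant with $h(x)=Cx$, no memory is needed. The faults $f_{\rm a}=u$ and $f_{\rm s}=-Cx/2$ conceal a doubling of the state.

## 4. Principal Angles and Mirror Descent for Last Layer Models

Consider the memoryless parameterization used by Taheri et al. (2026),
$$f_{\rm a}=W_{\rm a}^\top\phi_{\rm a}(x,u),\qquad f_{\rm s}=W_{\rm s}^\top\phi_{\rm s}(x,u).$$
The unknown is $\vartheta=(x_0,W_{\rm a},W_{\rm s})$, with true value $\vartheta^*$. A *channel* is a column of $W_{\rm a}$ or $W_{\rm s}$.

**Assumption 1.** The true model has this form, and it is minimal with full authority at its initial state. The features are smooth in $x$. The components of $\phi_{\rm a}$ are linearly independent on $O\times\mathcal U$ for every nonempty open $O\subset M$, and so are those of $\phi_{\rm s}$.

There is no restriction on the number of features, and the two networks may use the same ones.

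**Theorem 3 (Principal Angles and Local Convergence).** *Consider case (a), (b), or (d), with $n\ge\kappa$ and $d\ge d_0$. For almost every plant, every model satisfying Assumption 1 admits finitely many inputs and sampling times whose output vector $\mathbf y(\vartheta)$ has an injective Jacobian $J$ at $\vartheta^*$. Consequently:*

1. *The columns of $J$ belonging to any one channel make a positive minimal principal angle with the span of all other columns, including those of $x_0$.*
2. *Let $\psi$ be smooth with $\nabla^2\psi(\vartheta^*)\succ0$. For sufficiently small noise $\varepsilon$ and leakage $\sigma\ge0$, the flow*
$$\dot\vartheta=-\nabla^2\psi(\vartheta)^{-1}\nabla_\vartheta\tfrac12\|\mathbf y(\vartheta)-\mathbf y(\vartheta^*)-\varepsilon\|^2-\sigma\vartheta$$
*has a locally exponentially stable equilibrium within $O(\|\varepsilon\|+\sigma)$ of $\vartheta^*$.*

**Proof.** Suppose that $\delta\vartheta$ is annihilated by the differential of every output sample of every experiment. Since the parameter space has finite dimension, it suffices to prove $\delta\vartheta=0$.

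Let $x$ be a reachable state, and let $\delta x$ be its variation along an experiment that reaches it. Differentiating in subsequent switching times gives
$$D_x\varphi\,\delta x+D_W\varphi\,\delta W=0$$
for every observable $\varphi$. By minimality, $n$ of these equations can be solved near $x_0$ as $\delta x=Z(x)$. The vector field $Z$ is smooth and does not depend on the experiment. Continuing with a constant input and using the variational equation gives
$$[Y_u,Z]=g\,\delta W_{\rm a}^\top\phi_{\rm a}(x,u) \tag{14}$$
at reachable states near $x_0$.

By the maximal submanifold argument in Theorem 1 and the accessibility rank condition, these states contain an open set $O$ with $x_0\in\overline O$. We may assume that $O$ avoids $\Sigma$ and that full authority holds there.

The differences $Y_u-Y_{\bar u}$ span $\operatorname{Im}g$. Hence (14) shows that the local flow of $Z$ on $O$ preserves both $\operatorname{Im}g$ and $f+\operatorname{Im}g$. If $Z$ were nonzero somewhere in $O$, the map $x'=\exp(tZ)(x)$ would define, for small $t\ne0$, a coupling with $\iota=n$. Proposition 1 excludes this.

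Thus $Z=0$ on $O$. Equation (14) and feature independence give $\delta W_{\rm a}=0$. The vanishing output variation gives $\delta W_{\rm s}^\top\phi_{\rm s}=0$ on $O\times\mathcal U$, so $\delta W_{\rm s}=0$. By continuity, $\delta x_0=Z(x_0)=0$.

Injectivity of $J$ proves the first assertion. At $\varepsilon=0$ and $\sigma=0$, the flow has the equilibrium $\vartheta^*$ with linearization $-\nabla^2\psi(\vartheta^*)^{-1}J^\top J$. This matrix is Hurwitz. The implicit function theorem and continuity of eigenvalues prove the second assertion. ∎

## 5. Analytical Case Study

Consider first a rigid spacecraft with torque inputs. In local attitude coordinates $q\in\mathbb R^3$, its dynamics are
$$\ddot q=\alpha(q,\dot q)+\beta(q)u,\qquad \operatorname{rank}\beta=3.$$
Take any local diffeomorphism $\Phi$ and put $\bar q=\Phi(q)$. Since $D\Phi\,\beta$ is onto, we can solve
$$D\Phi\big(\alpha+\beta(u+f_{\rm a})\big)+D^2\Phi[\dot q,\dot q]=\alpha(\bar q,\dot{\bar q})+\beta(\bar q)u$$
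for a smooth $f_{\rm a}(q,\dot q,u)$. Set $f_{\rm s}=h(\bar q,\dot{\bar q})-h(q,\dot q)$. Then $\bar q$ obeys the healthy equation, and the sensors report its output.

This model therefore has an infinite-dimensional family of undetectable memoryless faults. Adding torque channels or sensors does not remove it if they can all fail. Any successful learner for this model must rely on a restricted class of faults.

Now add $N$ flexible modes and keep three independent torque inputs, so that $n=6+2N$ and $m=3$. Case (d) has $\kappa=13$. For almost every perturbation of the force field $\alpha$, a minimal model with full authority is identifiable among faults with at most $2N-7$ hidden states. Four flexible modes thus suffice for memoryless faults and leave room for a clock state. The perturbations need not preserve rotational symmetry or momentum conservation, so this statement does not certify a particular idealized spacecraft.

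## 6. Conclusion

We showed that the dynamics of a generic nonlinear plant can separate actuator faults from sensor faults even when no channel is healthy. For minimal systems with full authority, exact input-output data identify the faults among all models with at most $n-m-2$ hidden states, while $n-m-1$ hidden states permit a locally undetectable fault. For last-layer models satisfying Assumption 1, the same geometry gives positive principal angles and local convergence of batch mirror descent.

The degree $d_0$ comes from a compactness argument and is not explicit. We do not claim that the thresholds in cases (b)–(d) are optimal. Noise bounds for unrestricted fault functions and global convergence of an online observer are not established here.

## References

Björk, J.-E. (1979). *Rings of Differential Operators*. North-Holland.

Bryant, R.L., Chern, S.S., Gardner, R.B., Goldschmidt, H.L., and Griffiths, P.A. (1991). *Exterior Differential Systems*. Springer.

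De Persis, C. and Isidori, A. (2001). A geometric approach to nonlinear fault detection and isolation. *IEEE Trans. Automatic Control*, 46(6).

Fawzi, H., Tabuada, P., and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 59(6).

Fliess, M. (1983). Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives. *Inventiones Mathematicae*, 71.

Jaoui, R. (2021). Generic planar algebraic vector fields are strongly minimal and disintegrated. *Algebra & Number Theory*, 15.

Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12.

Kwon, H., et al. (2024). Perfectly undetectable false data injection attacks on encrypted bilateral teleoperation system based on dynamic symmetry and malleability. arXiv:2409.13061.

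Loman, T.E., Browning, A.P., and Baker, R.E. (2026). Structural functional identifiability of unknown differential equation observation maps. arXiv:2611.22018.

Martinelli, A. (2022). Nonlinear unknown input observability and unknown input reconstruction: the general analytical solution. arXiv:2201.07610.

Pasqualetti, F., Dörfler, F., and Bullo, F. (2013). Attack detection and identification in cyber-physical systems. *IEEE Trans. Automatic Control*, 58(11).

Respondek, W. and Tall, I.A. (2002). Nonlinearizable single-input control systems do not admit stationary symmetries. *Systems & Control Letters*, 46.

Sauer, T., Yorke, J.A., and Casdagli, M. (1991). Embedology. *J. Statistical Physics*, 65.

Smith, R.S. (2015). Covert misappropriation of networked control systems: presenting a feedback structure. *IEEE Control Systems Magazine*, 35(1).

Tabuada, P. and Pappas, G.J. (2004). Bisimilar control affine systems. *Systems & Control Letters*, 52.

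Taheri, M., Han, H., Chung, S.-J., and Hadaegh, F.Y. (2026). Geometric fault identification via mirror descent learning. arXiv:2605.17103.

Ueda, J. and Blevins, J. (2024). Affine transformation-based perfectly undetectable false data injection attacks on remote manipulator kinematic control with attack detector. arXiv:2405.11047.

Vajda, S., Godfrey, K.R., and Rabitz, H. (1989). Similarity transformation approach to identifiability analysis of nonlinear compartmental models. *Mathematical Biosciences*, 93.

Wong, K.-T. (1974). The eigenvalue problem $\lambda Tx+Sx$. *J. Differential Equations*, 16.
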